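\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Imag}{Im}
\newcommand{\mean}[1]{\bigl\langle #1\bigr\rangle_R}

\title{A short proof of Krylov subspace residual estimates\\
for certain second order differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence estimates of
Botchev, Knizhnerman and Schweitzer for the Krylov subspace residual of the
system $\bm y''=-A\bm y+\bm g$. We start from Cramer's rule for one entry of
the resolvent of the projected matrix. Inserted in Cauchy's formula, it leads
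to the estimate in terms of Faber coefficients. Read as a Laplace transform,
it shows that the residual is a convolution of sines. For symmetric $A$ with
spectrum in $[0,1]$, the explicit factorial estimates then follow from
$|\sin x|\le|x|$ and one Chebyshev polynomial, with no series expansions or
Bessel functions. The restriction $t\le1$ disappears, and the constants $16$
and $128/15$ are replaced by the optimal ones, $1$ and $2$. Exact arithmetic
is assumed.
\end{abstract}

\section{Introduction}
Exponential integrators for oscillatory second order ordinary differential
equations (ODEs) require the actions of the entire functions
\begin{equation}\label{fun}
f^{(\sigma)}(z;t)=\frac{\sin(t\sqrt z)}{\sqrt z},\qquad
f^{(\psi)}(z;t)=\frac{1-\cos(t\sqrt z)}{z}=\int_0^t f^{(\sigma)}(z;s)\,ds
\end{equation}
of a matrix $A$ on vectors; see, e.g., \cite{HL}. For large $A$ these actions
are usually computed in Krylov subspaces, and their accuracy can be monitored
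by the residual in the underlying ODE \cite{CM,DGK,BGH,KS}. The residual also
drives the residual-time (RT) restarting of \cite{BK}.

Botchev, Knizhnerman and Schweitzer \cite{BKS} extended RT restarting to the
functions \eqref{fun} and analyzed the residual $\bm r_m(t)$ after $m$ Arnoldi
steps with a unit starting vector. Their main convergence result has two
parts. First, for either function,
\begin{equation}\label{old1}
\|\bm r_m(t)\|\le 2\|A\|\sum_{j=m-1}^\infty|f_j(t)|,\qquad t\ge0,
\end{equation}
where $f_j(t)$ are its Faber coefficients for the numerical range $W(A)$
\cite[Propositions~3.1 and~3.3]{BKS}. Second, if $A$ is symmetric with
spectrum in $[0,1]$, $0\le t\le1$ and $m\ge2$, then
\begin{equation}\label{old2}
\|\bm r_m^{(\sigma)}(t)\|\le16\,\frac{(t/2)^{2m-1}}{(2m-1)!},\qquad
\|\bm r_m^{(\psi)}(t)\|\le\frac{128}{15}\,\frac{(t/2)^{2m}}{(2m)!}
\end{equation}
\cite[Propositions~3.5 and~3.7]{BKS}.

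In \cite{BKS}, estimate \eqref{old1} is obtained by differentiating the Faber
series in $t$, once for each function, and invoking Beckermann's theorem
\cite{B}: Faber polynomials of a convex set containing the numerical range of
a matrix have norm at most $2$ at that matrix. The shortest route to
\eqref{old1} that we know of is the argument of Pozza and Simoncini
\cite[Theorem~2.3 and Section~3]{PS}, which avoids the differentiation but
rests on the same theorem. That theorem is proved from a boundary integral
representation of the Faber polynomials, with a limiting argument when
eigenvalues lie on the boundary; see \cite[Section~2]{BC}. The only proof of
\eqref{old2} that we know of is the one in \cite{BKS}. It needs all of the
above, and then expresses the Chebyshev coefficients of each function as
series of Bessel functions and majorizes the resulting double sums.

Our aim is to prove both parts directly. For \eqref{old2} we take a different
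route, which does not pass through \eqref{old1}: the residual is a
convolution of $m$ sines, and we bound each factor by $t$. This is a second
order counterpart of the bound of Jawecki, Auzinger and Koch
\cite[Proposition~2]{JAK} for the matrix exponential, which was derived by
divided differences; see also \cite{J}. For \eqref{old1} the gain is more
modest. We keep the positivity idea of Beckermann \cite{B}, which in the
scalar case goes back to K\"ovari and Pommerenke \cite{KP}. However, we work
off the boundary and get the required sign from Schwarz's lemma. Faber
polynomials, convergence of their series and boundary regularity are then not
needed, and no theorem on norms of matrix functions is quoted.

Section~\ref{s:res} recalls the residual and gives the resolvent formula.
Estimate \eqref{old1} is proved in Section~\ref{s:faber} and a sharp form of
\eqref{old2} in Section~\ref{s:sym}; these two proofs are independent.
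Section~\ref{s:concl} sums up. All norms are Euclidean vector norms or
spectral matrix norms, and all computations are in exact arithmetic.

\section{Residual in Krylov subspace methods for second order ODEs}\label{s:res}
\subsection{Problem setting}
Let $A\in\mathbb R^{n\times n}$. The solution of $\bm y''=-A\bm y+\bm g$,
$\bm y(0)=\bm u$, $\bm y'(0)=\bm v$ is
\[
\bm y(t)=\bm u+f^{(\psi)}(A;t)(\bm g-A\bm u)+f^{(\sigma)}(A;t)\bm v .
\]
The two actions are approximated separately, and their residuals add. By
scaling, it suffices to study $f(A;t)\bm v_1$ with $\|\bm v_1\|=1$, where $f$
is one of the functions \eqref{fun}. This vector solves
$\bm y''=-A\bm y+\kappa\bm v_1$, with $\kappa=0$ for $f^{(\sigma)}$ and
$\kappa=1$ for $f^{(\psi)}$.

\subsection{The Arnoldi approximation and its residual}
After $m\ge1$ steps, the Arnoldi (or Lanczos) process has produced
orthonormal vectors $\bm v_1,\dots,\bm v_{m+1}$ and an upper Hessenberg
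matrix $H_m=(h_{ik})=V_m^TAV_m$ with
\begin{equation}\label{arn}
AV_m=V_mH_m+h_{m+1,m}\bm v_{m+1}\bm e_m^T,\qquad V_m=[\bm v_1,\dots,\bm v_m].
\end{equation}
We assume $h_{k+1,k}>0$ for $k\le m$, since the residual vanishes at a
breakdown. In particular, $W(A)$ is not a single point. Note that
$W(H_m)\subseteq W(A)$ and $h_{m+1,m}\le\|A\|$.

The approximation is $\bm y_m(t)=V_mu(t)$, where $u(t)=f(H_m;t)\bm e_1$
solves $u''=-H_mu+\kappa\bm e_1$. Its residual is
$\bm r_m=-A\bm y_m+\kappa\bm v_1-\bm y_m''=(V_mH_m-AV_m)u$, so \eqref{arn}
gives
\begin{equation}\label{res}
\|\bm r_m(t)\|=|\beta_m(t)|,\qquad
\beta_m(t)=h_{m+1,m}\,\bm e_m^Tf(H_m;t)\bm e_1 .
\end{equation}
Superscripts $(\sigma)$ and $(\psi)$ indicate the choice of $f$ where it
matters.

Let $\theta_1,\dots,\theta_m$ be the eigenvalues of $H_m$, and put
$\gamma_m=h_{21}h_{32}\cdots h_{m+1,m}$. Deleting the first row and the last
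column of $zI-H_m$ leaves a triangular matrix with diagonal
$-h_{21},\dots,-h_{m,m-1}$. Cramer's rule therefore gives the well-known
formula
\begin{equation}\label{cramer}
h_{m+1,m}\,\bm e_m^T(zI-H_m)^{-1}\bm e_1
=\frac{\gamma_m}{(z-\theta_1)\cdots(z-\theta_m)} .
\end{equation}

\begin{remark}
RT restarting is justified in \cite[Proposition~2.2]{BKS} by a separate
short-time bound, which we do not use. For completeness, here is its proof in
energy form. For either function, $E=\|u'\|^2+\|u''\|^2$ satisfies $E(0)=1$
and $E'=2(u'')^T(I-H_m)u'\le2\nu E$, where $\nu=\frac12\|I-H_m\|$. Hence
$\|u'(t)\|\le e^{\nu t}$, and $u(0)=0$ gives
$\|\bm r_m(t)\|\le h_{m+1,m}\int_0^te^{\nu s}\,ds$.
\end{remark}

\section{Convergence of the residual}
\subsection{The estimate in terms of Faber coefficients}\label{s:faber}
Let $K$ be a compact convex set containing $W(A)$. Let $\Psi$ be the conformal
map of $\{|w|>1\}$ onto $\mathbb C\setminus K$ with $\Psi(w)=\rho w+O(1)$ at
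infinity, $\rho>0$. For $R>1$ write
$\mean{F}=\frac1{2\pi}\int_0^{2\pi}F(Re^{i\alpha})\,d\alpha$. The Faber
coefficients of $f$ for $K$ are, by definition \cite[Chapter~III]{S},
\begin{equation}\label{coef}
f_j(t)=\mean{w^{-j}f(\Psi(w);t)},\qquad j\ge0 .
\end{equation}
They do not depend on $R$.

Convexity enters only through the next lemma. Its proof is the classical
argument for starlike maps \cite[Section~2.5]{D}, applied to an exterior
domain.

\begin{lemma}\label{star}
If $z\in K$ and $|w|>1$, then $\Real\dfrac{\Psi(w)-z}{w\Psi'(w)}\ge0$.
\end{lemma}

\begin{proof}
Since $K$ is convex, a dilation with center $z$ and ratio $\tau\ge1$ maps
$\mathbb C\setminus K$ into itself. Thus
$\omega_\tau(w)=\Psi^{-1}\bigl(z+\tau(\Psi(w)-z)\bigr)$ maps $\{|w|>1\}$ into
itself and fixes $\infty$. Schwarz's lemma, applied to
$1/\omega_\tau(1/\zeta)$, gives $|\omega_\tau(w)|\ge|w|=|\omega_1(w)|$. So the
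derivative of $\log|\omega_\tau(w)|$ with respect to $\tau$ at $\tau=1$ is
nonnegative. This derivative is the real part in question.
\end{proof}

\begin{proposition}\label{faber}
For either function \eqref{fun}, any compact convex $K\supseteq W(A)$, and
all $m\ge1$ and $t\ge0$,
\[
\|\bm r_m(t)\|\le2h_{m+1,m}\sum_{j=m-1}^\infty|f_j(t)|
\le2\|A\|\sum_{j=m-1}^\infty|f_j(t)| .
\]
The choice $K=W(A)$ gives \eqref{old1}.
\end{proposition}

\begin{proof}
The eigenvalues of $H_m$ lie in $K$, so
\[
G(w)=w\Psi'(w)\bigl(\Psi(w)I-H_m\bigr)^{-1}=\sum_{j=0}^\infty G_jw^{-j},
\qquad G_0=I,
\]
is analytic for $|w|>1$. Put $c_j=\bm e_m^TG_j\bm e_1$. By \eqref{cramer},
$\bm e_m^TG(w)\bm e_1=O(w^{1-m})$ at infinity, so $c_j=0$ for $j<m-1$.
Cauchy's formula for $f(H_m;t)$ on the curve $z=\Psi(Re^{i\alpha})$ and
\eqref{coef} now give
\[
\bm e_m^Tf(H_m;t)\bm e_1=\mean{f(\Psi(w);t)\,\bm e_m^TG(w)\bm e_1}
=\sum_{j=m-1}^\infty c_jf_j(t).
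\]
In view of \eqref{res} and $|c_0|\le1$, it remains to show that $|c_j|\le2$
for $j\ge1$.

For a unit vector $\bm x\in\mathbb C^m$, Lemma~\ref{star} with
$z=\bm x^HH_m\bm x\in K$ says that $\Real\bigl(\bm x^HG(w)^{-1}\bm x\bigr)\ge0$.
Hence
\[
P=G+G^H=G^H\bigl(G^{-1}+G^{-H}\bigr)G
\]
is positive semidefinite, and its entries obey
$|P_{m1}|\le\frac12(P_{11}+P_{mm})$. On the circle $w=Re^{i\alpha}$, the
series for $G^H$ contains only nonnegative powers of $e^{i\alpha}$. Therefore
$\mean{P}=2I$ and $\mean{w^jP}=G_j$ for $j\ge1$, so that
\[
|c_j|=\bigl|\mean{w^jP_{m1}}\bigr|
\le\tfrac12R^j\mean{P_{11}+P_{mm}}=2R^j .
\]
Let $R\to1$.
\end{proof}

\begin{remark}
The matrices $G_j$ are the Faber polynomials evaluated at $H_m$, although the
proof does not use this. The last paragraph is Carath\'eodory's coefficient
argument \cite[Section~2.5]{D}, and it proves the case of Beckermann's
inequality that is needed here.
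\end{remark}

\subsection{Explicit estimates in the symmetric case}\label{s:sym}

\begin{proposition}\label{sym}
Let $A=A^T$ have its spectrum in $[0,1]$. Then for all $m\ge1$ and $t\ge0$,
\begin{equation}\label{new2}
\|\bm r_m^{(\sigma)}(t)\|\le\frac{(t/2)^{2m-1}}{(2m-1)!},\qquad
\|\bm r_m^{(\psi)}(t)\|\le2\,\frac{(t/2)^{2m}}{(2m)!}.
\end{equation}
In particular, \eqref{old2} holds.
\end{proposition}

\begin{proof}
The Laplace transform in $t$ of $f^{(\sigma)}(z;t)$ is $1/(\lambda^2+z)$. By
\eqref{res} and by \eqref{cramer} at $z=-\lambda^2$, the transform of
$\beta_m^{(\sigma)}$ is
\[
h_{m+1,m}\,\bm e_m^T(\lambda^2I+H_m)^{-1}\bm e_1
=(-1)^{m-1}\gamma_m\prod_{k=1}^m\frac1{\lambda^2+\theta_k}.
\]
A product of transforms corresponds to the convolution
$(a*b)(t)=\int_0^ta(t-s)b(s)\,ds$, so
\begin{equation}\label{conv}
\beta_m^{(\sigma)}=(-1)^{m-1}\gamma_m\;s_1*\dots*s_m,\qquad
s_k(t)=f^{(\sigma)}(\theta_k;t)=\frac{\sin(t\sqrt{\theta_k})}{\sqrt{\theta_k}} .
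\end{equation}
Here $\theta_k\ge0$, so $|s_k(t)|\le t$. The convolution of $m$ copies of $t$
is $t^{2m-1}/(2m-1)!$. Moreover,
$\beta_m^{(\psi)}(t)=\int_0^t\beta_m^{(\sigma)}(s)\,ds$ by \eqref{fun}. Thus
\begin{equation}\label{post}
\|\bm r_m^{(\sigma)}(t)\|\le\gamma_m\frac{t^{2m-1}}{(2m-1)!},\qquad
\|\bm r_m^{(\psi)}(t)\|\le\gamma_m\frac{t^{2m}}{(2m)!}.
\end{equation}

It remains to show that $\gamma_m\le2^{1-2m}$, for which we use a standard
property of the Arnoldi process (cf.\ \cite[Lecture~34]{TB}). Since
$A\bm v_k-h_{k+1,k}\bm v_{k+1}$ lies in the span of $\bm v_1,\dots,\bm v_k$,
every monic polynomial $p$ of degree $m$ satisfies
$\gamma_m=\bm v_{m+1}^Tp(A)\bm v_1$. Take $p(z)=2^{1-2m}T_m(2z-1)$, where
$T_m(\cos\alpha)=\cos m\alpha$ is the Chebyshev polynomial. Then
$\gamma_m\le\|p(A)\|\le\max_{[0,1]}|p|=2^{1-2m}$.
\end{proof}

\begin{remark}[Optimality]\label{sharp}
For no $m$ can the constants in \eqref{new2} be lowered. Let $S$ be the cyclic
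shift on $\mathbb R^{2m}$, and take $A=\frac12I+\frac14(S+S^{-1})$ and
$\bm v_1=\bm e_1$. This matrix is symmetric with spectrum in $[0,1]$. The
vectors
\[
T_k(2A-I)\bm v_1=\tfrac12(S^k+S^{-k})\bm v_1,\qquad k=0,\dots,m,
\]
are nonzero and mutually orthogonal, so they are positive multiples of
$\bm v_1,\dots,\bm v_{m+1}$. The last one, $S^m\bm v_1$, has norm $1$. Hence
$p(A)\bm v_1=2^{1-2m}\bm v_{m+1}$ and $\gamma_m=2^{1-2m}$. Since
$s_k(t)=t(1+O(t^2))$, formula \eqref{conv} shows that the ratio of the two
sides of each inequality in \eqref{new2} tends to $1$ as $t\to0$.
\end{remark}

\begin{remark}[Nonsymmetric matrices]
The derivation of \eqref{conv} is valid for every $A$ if $\lambda$ is taken
large enough. With $\mu=\max_k|\Imag\sqrt{\theta_k}|$ we have
$|s_k(t)|=\bigl|\int_0^t\cos(s\sqrt{\theta_k})\,ds\bigr|\le te^{\mu t}$. So the
computable bounds \eqref{post} hold for every $A$ once their right-hand sides
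are multiplied by $e^{\mu t}$.
\end{remark}

\section{Conclusions}\label{s:concl}
\begin{enumerate}
\item The Faber estimate \eqref{old1} follows, for both functions at once, from
Cramer's rule, Cauchy's formula and Schwarz's lemma.
\item The explicit estimates for symmetric $A$ with spectrum in $[0,1]$ do not
depend on it. They follow from the convolution formula \eqref{conv} and hold
for all $t\ge0$ and $m\ge1$ with the constants $1$ and $2$.
\item These constants are attained in the limit $t\to0$. We make no claim of
sharpness for large $t$, where the bound $|s_k(t)|\le t$ ignores the
oscillation of the factors in \eqref{conv}.
\end{enumerate}

\end{document}
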